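# A Fire Without a Model: Square-Root Strong Violation in Near-Linear Memory for Tabular CMDPs with Adversarial Losses and Stochastic Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Strong violation charges a learner for every unsafe episode and gives no credit for safe ones. The methods known to us that keep it at $\widetilde{\mathcal O}(\sqrt T)$ store a transition model. We show that a model is unnecessary, even for adversarial losses. For tabular Constrained Markov Decision Processes (CMDPs) with $m$ feasible stochastic constraints, unknown transitions, and bandit feedback, our policy optimization method EMBER has $\widetilde{\mathcal O}(H^2\sqrt{|X||A|T})$ regret and strong violation with high probability. It needs no Slater's condition and stores $\mathcal O((|X||A|+m)\log T)$ numbers. The dependence on $|X|$, $|A|$, and $T$ is optimal up to logarithms, and it saves a factor $\sqrt{|X|}$ over the best model-based bound at the price of a factor $H$. The key is a no-regret actor whose log-weights have polylogarithmic quadratic variation per coordinate, on average, along every subsequence of episodes. Its policies can then be evaluated from $\mathcal O(\log T)$ checkpoints.

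For adversarial constraints with a common feasible policy, the same rate holds for regret and weak violation. It holds for strong violation if the constraints are oblivious and revealed after each episode. Finally, a model becomes necessary when regret is also required on every interval. With two fixed constraints and polynomially large $T$, square-root interval regret and strong violation together need $\Omega(|X|^2\log T)$ bits.

## 1 Introduction

In an online CMDP, a learner minimizes losses over $T$ episodes while keeping expected costs below zero. *Weak violation* lets negative costs cancel positive ones, and *strong violation* does not (Efroni et al., 2020). A running total of the observed costs is enough to control the former. The latter depends on the expected cost of each policy played, although each policy may be played only once.

Existing methods obtain this information from a model. *Occupancy Measure (OM)* methods optimize over a confidence set of transitions (Stradi et al., 2025b;c), and *Policy Optimization (PO)* methods evaluate each policy in an empirical model (Stradi et al., 2025a). Our starting point is Anonymous (2027). Their Slater-free method FIRE penalizes a policy only when a model-based *gate* finds it unsafe, and they identify such a predictable signal as what their reduction needs for strong violation. Their gateless adversarial method ICE has $\widetilde{\mathcal O}(T^{3/4})$ regret and weak violation.

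The case for PO is computational, yet FIRE still maintains a table of order $|X|^2|A|$. Unconstrained problems no longer need one: Levy et al. (2026) attain $\widetilde{\mathcal O}(H^{3/2}\sqrt{|X||A|T})$ adversarial regret in $\mathcal O(|X||A|+\log T)$ memory. However, a regret bound does not tell the learner whether its current policy is safe.

**Table 1:** Leading terms, omitting $H$ and logarithms. Feedback is bandit unless stated. None of these bounds needs Slater's condition.

| Work | Losses | Constraints | Violation | Type | Stores transitions |
|---|---|---|---|---|---|
| Stradi et al. (2025b;c) | Adversarial | Stochastic | $\lvert X\rvert\sqrt{\lvert A\rvert T}$ | Strong | Yes |
| FIRE | Stochastic | Stochastic | $\lvert X\rvert^2\sqrt{\lvert A\rvert T}$ | Strong | Yes |
| **EMBER** | **Adversarial** | **Stochastic** | $\sqrt{\lvert X\rvert\lvert A\rvert T}$ | **Strong** | **No** |
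| General ICE | Oblivious | Oblivious | $\mathrm{poly}(\lvert X\rvert,\lvert A\rvert)\,T^{3/4}$ | Weak | Yes |
| **EMBER** | **Adversarial** | **Adversarial** | $\sqrt{\lvert X\rvert\lvert A\rvert T}$ | **Weak** | **No** |
| Yu et al. (2026b), one-hot features | Adversarial, revealed | Adversarial, revealed | $\sqrt{\lvert X\rvert^3\lvert A\rvert^3T}$ | Strong | Yes |
| **EMBER** | **Adversarial** | **Oblivious, revealed** | $\sqrt{\lvert X\rvert\lvert A\rvert T}$ | **Strong** | **No** |

**Our Contributions:** We ask: *"Does a learner need a model in order to be safe without cancellations?"* The answer is no for the usual regret and yes for interval regret.

- We construct an actor with the regret of exponential weights, up to logarithms, whose quadratic variation is polylogarithmic in $T$ against any losses (Section 3).
- We use it to build a model-free gate with total confidence width $\widetilde{\mathcal O}(H^{3/2}\sqrt{|X||A|T})$. The resulting method, **E**valuation by **M**ultilevel **B**locks with **E**poch **R**estarts (EMBER), has $\widetilde{\mathcal O}(H^2\sqrt{|X||A|T})$ regret and strong violation for adversarial losses and stochastic constraints (Section 4). The best earlier bound that we know for this setting is $\widetilde{\mathcal O}(H|X|\sqrt{|A|T})$, with any amount of memory.
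- For adversarial constraints with a common feasible policy, the same algorithm has square-root regret and weak violation. ICE reaches this rate only if its regret is non-negative on every prefix, and Anonymous (2027) leave the removal of that condition open. If the constraints are oblivious and revealed after each episode, we also bound the strong violation (Section 5).
- We give CMDPs with two constraints on which square-root interval regret and strong violation need $\Theta(|X|^2\log T)$ bits, for polynomially large $T$. With weak violation, $\mathcal O(\log T)$ bits suffice on the same CMDPs (Section 6).

Appendix A credits the ideas that we build on. Appendices B–D contain all proofs.

## 2 Problem Setting

**Constrained Markov Decision Process:** The finite state space $X$ has layers $X_0=\{x_0\},X_1,\dots,X_H=\{x_H\}$. There are $|A|\ge2$ actions, and an unknown fixed kernel $P$ leads from each layer to the next. We write $z=(x,a)$ for a non-terminal pair. A Markov policy $\pi$ visits $z$ with probability $q^\pi(z)$, and $V^\pi(y)=\langle q^\pi,y\rangle$. Note that $\sum_zq^\pi(z)=H$.

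**Learning Protocol:** Let $\mathcal G_t$ be the history before episode $t$, which determines $\pi_t$. The environment draws a loss vector $\ell_t$ with entries in $[0,1]$ and cost vectors $c_{t,1},\dots,c_{t,m}$ with entries in $[-1,1]$. Their law may depend arbitrarily on $\mathcal G_t$. Given $\mathcal G_t$, they are independent of the trajectory, which follows $\pi_t$ and $P$.

The learner sees the trajectory and the visited entries. We write $g_{t,i}\in[-H,H]$ for the total of $c_{t,i}$ along the trajectory. A bar denotes the conditional mean given $\mathcal G_t$.

We assume that $\Pi^\star=\{\pi: V^\pi(\bar c_{t,i})\le0\text{ for all }t,i\}$ is non-empty almost surely, and we define

$$\mathfrak R_T=\sup_{\pi\in\Pi^\star}\sum_{t}\big[V^{\pi_t}(\bar\ell_t)-V^\pi(\bar\ell_t)\big],$$

$$\mathfrak V_T^{\rm strong}=\sum_t\max_i\big[V^{\pi_t}(\bar c_{t,i})\big]^+,\qquad \mathfrak V_T^{\rm weak}=\max_i\Big[\sum_tV^{\pi_t}(\bar c_{t,i})\Big]^+.$$

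**Stochastic Constraints:** Here $\bar c_{t,i}=c_i$ for fixed unknown vectors $c_i$, and the losses remain arbitrary. This contains FIRE's regime.

**Adversarial Constraints:** Here the costs are arbitrary too, which contains ICE's regime. We call them *oblivious and revealed* if all $c_{t,i}$ are fixed before the interaction and shown in full after episode $t$.

**Parameters:** For a failure probability $\delta\in(0,1)$, we set

$$D=|X||A|,\quad J=\lceil\log_2T\rceil+2,\quad L=\log\frac{16mDT^3}{\delta},$$

$$\eta=\frac1{12\sqrt{DT}},\quad\gamma=8H\eta,\quad R=15LH^2\sqrt{DT}.$$

We assume $T\ge H^2D$, since otherwise the trivial bound $HT$ is below $H^2\sqrt{DT}$. Then $D\ge\max\{4,2H\}$, $4\le J\le\min\{T,L\}$, $L\ge8$, $\gamma\le1/6$, and $\eta^2T\le1/2$.

## 3 Proposed Methodology

EMBER runs successive *copies* of an actor-critic optimizer. Within a copy, we number the episodes $t=0,1,\dots$. The copy receives the visited entries of a loss vector $u_t$ with entries in $[0,1]$. All of its variables start at zero.

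**Critic:** We keep one number $Q_t(z)$ per pair and set $V_t(x)=\sum_a\pi_t(a\mid x)Q_t(x,a)$, with $V_t(x_H)=0$. The update is

$$Q_{t+1}(z)=(1-3\gamma)\cdot\begin{cases}u_t(z)+V_t(x')&\text{if }z\text{ is visited and leads to }x',\\ Q_t(z)&\text{otherwise.}\end{cases}\tag{1}$$

By induction, $0\le Q_t\le H-h$ on layer $h$. The decay makes neglected pairs look attractive, and we use no other exploration device.

**Actor:** Each pair has a score $\theta_t$ and $J$ trend variables $\nu_t^1,\dots,\nu_t^J$. Let $\sigma(\theta)=1/(1+e^{-\theta})$, and let $\chi$ clip its argument to $[-1,1]$. The policy is $\pi_t(a\mid x)\propto e^{\xi_t(x,a)}$, where, coordinatewise,

$$\xi_t=\log\big(e^{\theta_t}+\sigma(\theta_t)\mu_t\big),\qquad\mu_t=\frac1{2J}\sum_{j=1}^J\chi(\nu_t^j).\tag{2}$$

The logarithm is defined because $|\mu_t|\le1/2$ and $\sigma(\theta)\le e^\theta$. With $d_t(x,a)=\frac\eta H\,\sigma(\theta_t(x,a))\,[V_t(x)-Q_t(x,a)]$, we update

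$$\theta_{t+1}=\theta_t+d_t,\qquad\nu^j_{t+1}=(1-2^{-j})(\nu_t^j+d_t).\tag{3}$$

**Lemma 3.1 (Regret with Bounded Quadratic Variation).** *For any sequence $Q_t$ with entries in $[0,H]$, and up to time $T$, the actor satisfies:*

1. *$|\xi_{t+1}(z)-\xi_t(z)|\le4\eta$ for all $t$ and $z$.*
2. *$\sum_{t<n}[V_t(x)-Q_t(x,a)]\le HL/\eta$ for all $n$, $x$, and $a$.*
3. *$\sum_i\|\xi_{s_{i+1}}-\xi_{s_i}\|_2^2\le\Upsilon:=3300DL^4$ for every increasing sequence of times $s_0<s_1<\cdots$.*

**Proposition 3.2 (Local-Prefix Guarantee).** *Suppose that, given the history, $u_t$ is independent of the current trajectory. With probability at least $1-(D+1)e^{-L}$, for all prefixes $n\le T$ of a copy and all policies $\pi$,*

$$\sum_{t<n}\big[V^{\pi_t}(\bar u_t)-V^\pi(\bar u_t)\big]\le R.$$

**Gate, Queues, and Restarts:** The gate computes estimates $\widehat V_{t,i}$ of the costs of $\pi_t$ (Section 4.1). If one of them is positive, let $c_{t,0}$ be the cost vector with the largest estimate. Otherwise, let $c_{t,0}=0$. We treat $c_{t,0}$ as one more constraint.

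For $i=0,\dots,m$, a copy keeps the queue $\zeta_{t+1,i}=[\zeta_{t,i}+g_{t,i}]^+$. With $\lambda=1/(H\sqrt T)$, copy $k=0,1,\dots$ uses

$$p_{t,i}=\frac{e^{\lambda\zeta_{t,i}}}{(m+1)T+\sum_{i'=0}^me^{\lambda\zeta_{t,i'}}},\qquad u_t=\frac13\Big(2^{-k}\ell_t+\sum_{i=0}^mp_{t,i}c_{t,i}+\mathbf 1\Big).\tag{4}$$

When some queue reaches $12R$, we reset the actor, the critic, the gate, and the queues, and we start copy $k+1$. Doubling scales with restarts come from FIRE and ICE. We also reset the queues, so that each completed copy earns enough negative regret to pay for the next.

**Lemma 3.3 (Wrapper).** *Suppose that the estimates $\widehat V_{t,i}$ are $\mathcal G_t$-measurable. With probability at least $1-\delta/2$, there are at most $J$ copies, $\mathfrak R_T\le4R$, and*

$$\sum_{t\in I}V^{\pi_t}(\bar c_{t,i})\le13JR\quad\text{for every interval of episodes }I\text{ and every }i\in\{0,\dots,m\}.$$

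**Why not a standard actor?** An adversary can swing exponential weights back and forth once every $\mathcal O(1/\eta)$ episodes. The sum in Lemma 3.1(3) is then of order $\sqrt T$, and the widths of our gate would total $T^{3/4}$.

The term $\mu_t$ bets on recent trends at every dyadic time scale, so each swing earns our actor negative regret. This lowers the scores and hence the step sizes $\eta\sigma(\theta_t)$. The actor slows down only when it has earned enough to afford doing so.

## 4 EMBER: For Stochastic Constraints

### 4.1 Multilevel Estimates and Confidence Widths

For episodes $r,s$ of one copy, we define

$$\operatorname{dist}(r,s)=2\sqrt H\,\|\xi_r-\xi_s\|_2,\qquad\Lambda_s(r)=\prod_{h=0}^{H-1}\frac{\pi_r(a_{s,h}\mid x_{s,h})}{\pi_s(a_{s,h}\mid x_{s,h})},$$

where the product runs along the trajectory of episode $s$. We cut the copy into *segments*. An episode starts a new segment if its distance from the start of the current one exceeds $1/2$.

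In this subsection, $t=0,1,\dots$ counts the episodes of one segment, and $\Lambda_s(r)=0$ for $r<0$. For $t\ge1$, let $j^*=\lfloor\log_2t\rfloor$ and

$$t_j=2^j\big(\lfloor t/2^j\rfloor-1\big).$$

Thus $[t_j,t_j+2^j)$ is the latest completed dyadic block of length $2^j$, and $t-1=t_0>\dots>t_{j^*}=0>t_{j^*+1}$. We estimate the change in value between consecutive checkpoints, using only episodes that follow both:

$$\widehat V_{t,i}=\sum_{j=0}^{j^*}2^{-j}\sum_{s=t_j}^{t_j+2^j-1}\big[\Lambda_s(t_j)-\Lambda_s(t_{j+1})\big]g_{s,i}.\tag{5}$$

Recent changes have few samples but are typically small. Older changes have many samples. Let $\Delta_j(t)=\operatorname{dist}(t_j,t_{j+1})$ for $j<j^*$, and let $\Delta_{j^*}(t)=1$. The width is

$$\beta_t=2H\gamma+eH\sqrt{2L}\sum_{j=0}^{j^*}2^{-j/2}\Delta_j(t).\tag{6}$$

In the first episode of a segment, we set $\widehat V_{0,i}=0$ and $\beta_0=H$.

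**Lemma 4.1 (Model-Free Confidence and Width Sum).** *For stochastic constraints, with probability at least $1-\delta/2$, we have $|\widehat V_{t,i}-V^{\pi_t}(c_i)|\le\beta_t$ in every episode and for every $i$. On every sample path, the widths of a copy with $n$ episodes sum to $\mathcal O(H^{3/2}L^{7/2}\sqrt{Dn})$.*

Both checkpoints of a block are fixed before its samples are drawn. Hence, the proof needs no union bound over policies or value functions. This is where we save $\sqrt{|X|}$.

### 4.2 Bounding the Regret and Strong Violation

**Theorem 4.2 (EMBER Bounds).** *Consider arbitrary losses, feasible stochastic constraints, unknown transitions, and bandit feedback. With probability at least $1-\delta$, EMBER satisfies*

$$\mathfrak R_T\le60LH^2\sqrt{|X||A|T},\qquad\mathfrak V_T^{\rm strong}=\mathcal O\Big(\big(H^2L^2+H^{3/2}L^4\big)\sqrt{|X||A|T}\Big).$$

*It stores $\mathcal O((|X||A|+m)\log T)$ numbers and uses $\mathcal O((|X||A|+m)\log T+mH)$ operations per episode.*

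Remark B.1 explains why $\mathcal O(\log T)$ bits per number suffice.

### 4.3 Optimality

Unconstrained MDPs already force $\Omega(H\sqrt{|X||A|T})$ regret (Jin et al., 2018; Domingues et al., 2021). The standard bandit construction (Auer et al., 2002) bounds the violation from below, whatever the learner's regret.

**Proposition 4.3.** *Consider the deterministic MDP whose non-terminal states form a complete $|A|$-ary tree with $H$ layers, and let $T\ge|X||A|$. For every learner, some feasible stochastic constraint gives $\mathbb E[\mathfrak V_T^{\rm strong}]\ge\sqrt{|X||A|T}/23$.*

## 5 An Extension to Adversarial Constraints

Under bandit feedback, EMBER runs unchanged and need not know the regime. If the costs are revealed, we replace $g_{s,i}$ in Equation 5 by the indicator vector of the pairs visited in episode $s$. This gives a vector $\widehat q_t$, and we set $\widehat V_{t,i}=\langle\widehat q_t,c_{t,i}\rangle$ once $c_{t,i}$ is shown. The memory kept between episodes has the same order as before.

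**Theorem 5.1.** *Consider arbitrary losses and adversarial constraints with $\Pi^\star\neq\emptyset$. Each of the following holds with probability at least $1-\delta$.*

1. *Under bandit feedback, $\mathfrak R_T\le4R$ and $\mathfrak V_T^{\rm weak}\le13JR$. The violation bound also holds on every interval.*
2. *If the constraints are oblivious and revealed, the variant above satisfies the regret and strong-violation bounds of Theorem 4.2.*

We make no claim about strong violation for adversarial constraints under bandit feedback.

## 6 When Is a Model Necessary?

Our actor stops following losses that keep switching. The usual regret permits this, but regret on every interval does not. We show that no small-memory method can meet the stronger requirement.

An *$M$-bit learner* carries $M$ bits from one episode to the next and plays randomized Markov policies. It may use the episode index, unlimited computation, and free randomness. It also knows all losses and costs in advance. Its *regret on an interval* is measured against the best feasible policy for that interval.

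**Theorem 6.1 (Memory Lower Bound).** *Let $n\ge2$, $R_0\ge1$, and $T\ge65n^5R_0$. There is a family of feasible CMDPs with $H=3$, $|A|=2$, $|X|=2n+4$, and two fixed constraints $c$ and $-c$, whose members differ only in $P$, such that:*

1. *If an $M$-bit learner has expected regret at most $R_0$ on every interval in every member, then in some member*
$$\mathbb E[\mathfrak V_T^{\rm strong}]\ge\frac{2^{-M/n^2}\,T}{4200\,n^{13/2}\sqrt{R_0}}.$$
2. *An $\mathcal O(n^2\log T)$-bit learner has non-positive regret on every interval and $\mathbb E[\mathfrak V_T^{\rm strong}]=\mathcal O(n\sqrt T)$.*
3. *An $\mathcal O(\log T)$-bit learner has non-positive regret on every interval and $\mathbb E[\mathfrak V_T^{\rm weak}]\le2\sqrt T$.*

Suppose that the interval regret and the strong violation are both at most $\mathrm{poly}(n)\sqrt T$. Then part 1 gives $M\ge n^2(\frac14\log_2T-\mathcal O(\log n))$. This is $\Omega(|X|^2\log T)$ once $T$ exceeds a fixed power of $n$.

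## 7 Conclusion

For stochastic constraints and adversarial losses, square-root strong violation needs neither Slater's condition nor a transition model. It suffices to control the quadratic variation of the policies, and this costs only logarithms in regret. Memory of the size of a model is necessary if the learner must also have low regret on every interval.

Our regret is a factor $H$ above the lower bound. The constants are large, and we report no experiments. We do not know whether Theorem 6.1 holds with a single stochastic constraint.

## References

Anonymous. A song of fire and ice: Policy optimization in stochastic and adversarial CMDPs. ICLR submission, 2027.

P. Auer, N. Cesa-Bianchi, Y. Freund, and R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 2002.

D. Blackwell. An analog of the minimax theorem for vector payoffs. *Pacific J. Math.*, 1956.

S. Bubeck, M. Cohen, and Y. Li. Sparsity, variance and curvature in multi-armed bandits. *ALT*, 2018.

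Q. Cai, Z. Yang, C. Jin, and Z. Wang. Provably efficient exploration in policy optimization. *ICML*, 2020.

C. Dann, L. Li, W. Wei, and E. Brunskill. Policy certificates: Towards accountable reinforcement learning. *ICML*, 2019.

O. Domingues, P. Ménard, E. Kaufmann, and M. Valko. Episodic reinforcement learning in finite MDPs: Minimax lower bounds revisited. *ALT*, 2021.

Y. Efroni, S. Mannor, and M. Pirotta. Exploration-exploitation in constrained MDPs. arXiv:2003.02189, 2020.

M. Giles. Multilevel Monte Carlo path simulation. *Operations Research*, 2008.

C. Jin, Z. Allen-Zhu, S. Bubeck, and M. Jordan. Is Q-learning provably efficient? *NeurIPS*, 2018.

M. Kapralov and R. Panigrahy. Prediction strategies without loss. *NeurIPS*, 2011.

A. Kulkarni, K. Nguyen, W. Chang, and Y. Dai. Introducing feedback delays to non-delayed adversarial MDPs. arXiv:2611.17214, 2026.

O. Levy, A. Rosenberg, A. Cohen, and Y. Mansour. Improved regret in adversarial MDPs via model-free self-normalized policy optimization. arXiv:2611.36067, 2026.

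M. Li and T. Tsuchiya. Minimax optimal regret bound for adversarial MDPs with unknown transitions. arXiv:2611.36511, 2026.

G. Neu. Explore no more: Improved high-probability regret bounds for non-stochastic bandits. *NeurIPS*, 2015.

G. Neu and G. Bartók. An efficient algorithm for learning with semi-bandit feedback. *ALT*, 2013.

M. Papini, D. Binaghi, G. Canonaco, M. Pirotta, and M. Restelli. Stochastic variance-reduced policy gradient. *ICML*, 2018.

J. Richens et al. General agents need world models. *ICML*, 2025.

S. Roy and S. Das. Optimal regret and hard violation for constrained Markov decision processes with adversarial losses and constraints. *TMLR*, 2026.

A. Sinha and R. Vaze. Optimal algorithms for online convex optimization with adversarial constraints. *NeurIPS*, 2024.

F. E. Stradi, M. Castiglioni, A. Marchesi, and N. Gatti. Optimal strong regret and violation in constrained MDPs via policy optimization. *ICLR*, 2025a.

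F. E. Stradi, M. Castiglioni, A. Marchesi, and N. Gatti. Learning adversarial MDPs with stochastic hard constraints. *ICML*, 2025b.

F. E. Stradi, E. F. Chiefari, M. Castiglioni, A. Marchesi, and N. Gatti. Beyond Slater's condition in online CMDPs with stochastic and adversarial constraints. arXiv:2509.20114, 2025c.

H. van Seijen, H. van Hasselt, S. Whiteson, and M. Wiering. A theoretical and empirical analysis of Expected Sarsa. *ADPRL*, 2009.

V. Vovk. Continuous-time trading and the emergence of volatility. *Electron. Commun. Probab.*, 2008.

H. Wei, X. Liu, and L. Ying. Triple-Q: A model-free algorithm for constrained reinforcement learning with sublinear regret and zero constraint violation. *AISTATS*, 2022.

F. Willems, Y. Shtarkov, and T. Tjalkens. The context-tree weighting method: Basic properties. *IEEE Trans. Inf. Theory*, 1995.

D. Woodruff and S. Zhou. Tight bounds for adversarially robust streams and sliding windows via difference estimators. *FOCS*, 2021.

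K. Yu, J. Lee, and D. Lee. Constrained online convex optimization without Slater's condition. arXiv:2606.31480, 2026a.

K. Yu, H. Wei, and D. Lee. Rate-optimal algorithm for adversarial linear CMDPs. arXiv:2610.00927, 2026b.

M. Zhang. B²OMD: Near-optimal regret guarantee for adversarial MDPs with unknown transitions and bandit feedback. arXiv:2611.38473, 2026.

## A More Related Works

**Online Learning in CMDPs:** We use "model-free" in the space-complexity sense of Jin et al. (2018). Triple-Q (Wei et al., 2022) is model-free, but it assumes Slater's condition, allows cancellations, and has $\widetilde{\mathcal O}(T^{4/5})$ regret. Roy & Das (2026) treat adversarial constraints with occupancy projections. Sinha & Vaze (2024) and Yu et al. (2026a;b) control Slater-free multipliers at the square-root rate. Lemma 3.3 does so for a fixed-range bandit optimizer.

**Online Learning in MDPs:** For adversarial losses and bandit feedback, the $\sqrt{|X||A|T}$ rate is due to Kulkarni et al. (2026), Levy et al. (2026), Li & Tsuchiya (2026), and Zhang (2026). The last three have a better dependence on $H$ than Proposition 3.2, whose rate is therefore not new. We analyze our own optimizer because we need Lemma 3.1(3).

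Our critic is Expected Sarsa (van Seijen et al., 2009) with unit step size and decay. Holding a sample until the next visit resembles geometric resampling (Neu & Bartók, 2013), and the decay acts like implicit exploration (Neu, 2015).

**Other Techniques:** The actor combines Blackwell's (1956) orthogonality condition with the geometry of an entropy plus log-barrier regularizer (Bubeck et al., 2018). Vovk (2008) relates trading profits to the variation of a path, and Kapralov & Panigrahy (2011) bet on discounted sums at many scales.

The gate is a multilevel Monte Carlo estimator (Giles, 2008) built from likelihood-ratio differences (Papini et al., 2018). It is close in spirit to the difference estimators of Woodruff & Zhou (2021), and its intervals are similar to the policy certificates of Dann et al. (2019). Reading a model off an agent's policy, as in Theorem 6.1, also appears in Richens et al. (2025).

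## B Omitted Details for the Methodology

We often use $e^v\le1+v+v^2$ for $|v|\le1$. We also use the maximal Azuma–Hoeffding inequality in the following form. For $n$ adapted variables in $[-b,b]$, with probability at least $1-e^{-L}$, no partial sum exceeds the corresponding sum of conditional means by more than $b\sqrt{2nL}$.

### B.1 Proof of Lemma 3.1

We fix a state, and we drop the action from the notation where possible. Note that $|d_t|\le\eta\sigma(\theta_t)\le\eta$.

**Stability:** We have $\xi=\theta+\log(1+(1-\sigma(\theta))\mu)$. For $|\mu|\le1/2$, its partial derivatives satisfy $|\partial_\theta\xi|\le5/4$ and $|\partial_\mu\xi|\le2$. Hence,

$$|\xi_t-\xi_s|\le\tfrac54|\theta_t-\theta_s|+2|\mu_t-\mu_s|.\tag{7}$$

By induction, $|\nu_t^j|\le(2^j-1)\eta$. Thus $|\nu^j_{t+1}-\nu_t^j|=|d_t-2^{-j}(\nu^j_t+d_t)|\le2\eta$, and $|\mu_{t+1}-\mu_t|\le\eta$. Part 1 follows from Equation 7.

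**A lower bound on the scores:** We have $e^{-\theta_{t+1}}\le e^{-\theta_t}(1+2\eta\sigma(\theta_t))\le e^{-\theta_t}+2\eta$. Therefore,

$$\theta_t\ge-\log(1+2\eta T)\ge-\log T.\tag{8}$$

**The energy inequality:** Equation 2 can be written as $e^{\xi_t}=\sigma(\theta_t)(1+e^{\theta_t}+\mu_t)$. By the definition of $V_t$,

$$\sum_a\big(1+e^{\theta_t(a)}+\mu_t(a)\big)d_t(a)=\frac\eta H\sum_ae^{\xi_t(a)}\big[V_t-Q_t(a)\big]=0.\tag{9}$$

Let $\psi(v)=\int_0^v\chi$. This function is non-negative and convex, it vanishes at zero, and its derivative is 1-Lipschitz. Convexity gives $\psi(\nu^j_{t+1})\le(1-2^{-j})\psi(\nu_t^j+d_t)$. So we have the two inequalities

$$(1+2^{-j})\psi(\nu^j_{t+1})\le\psi(\nu_t^j)+\chi(\nu_t^j)d_t+\eta^2/2,$$

$$\theta_{t+1}+e^{\theta_{t+1}}\le\theta_t+e^{\theta_t}+(1+e^{\theta_t})d_t+\eta^2e^{\theta_t}.$$

We divide the first by $2J$, sum it over $j$, and add the second. On summing over $a$, the terms linear in $d_t$ vanish by Equation 9. Define

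$$\Sigma_n=\sum_ae^{\theta_n(a)},\qquad F_n=\sum_a\sum_{j=1}^J2^{-j}\sum_{t\le n}\psi(\nu_t^j(a)).$$

Summing over $t<n$ and using Equation 8 gives

$$\Sigma_n+\frac{F_n}{2J}\le|A|\Big(1+\log T+\frac{\eta^2T}4\Big)+\eta^2\sum_{t<n}\Sigma_t\le|A|J+\frac12\max_{t<n}\Sigma_t.$$

Since $\Sigma_0=|A|$, induction yields

$$\Sigma_n\le2|A|J,\qquad F_n\le4|A|J^2.\tag{10}$$

**Regret:** Let $G(\theta)=\theta-e^{-\theta}$. Since $1+e^{-\theta}=1/\sigma(\theta)$ and $e^{-\theta}\sigma(\theta)^2\le1$,

$$G(\theta_{t+1})-G(\theta_t)\ge\frac{d_t}{\sigma(\theta_t)}-e^{-\theta_t}d_t^2\ge\frac\eta H[V_t-Q_t(a)]-\eta^2.$$

By Equation 10, $G(\theta_n)-G(0)\le\log(2|A|J)+1$. Part 2 follows because $\log(2|A|J)+2\le L$.

**An interpolation inequality:** For a finite real sequence $f$, let $\partial f$ be its sequence of increments. Let $\|f\|_{\rm var}^2$ be the supremum of $\sum_i(f_{s_{i+1}}-f_{s_i})^2$ over increasing sequences of times. Then $\|\cdot\|_{\rm var}$ is a seminorm.

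For all real $v,w$, checking the cases of equal and opposite signs shows that

$$(v-w)^2\le2\big|v|v|-w|w|\big|\le2(|v|+|w|)\,|v-w|.$$

We apply the first inequality to each long increment, split it into single steps, and apply the second. The Cauchy–Schwarz inequality then gives

$$\|f\|_{\rm var}^2\le4\|f\|_2\|\partial f\|_2.\tag{11}$$

**Quadratic variation:** Set $\nu^0=0$ and $\theta^j=\theta-\nu^j$. For $j\ge1$, Equation 3 gives

$$\theta^j_{t+1}-\theta^j_t=2^{-j}(\theta_{t+1}-\theta_t^j)=\frac{\nu^j_{t+1}}{2^j-1}.\tag{12}$$

So $\theta_t^j$ is a convex combination of $\theta_0,\dots,\theta_t$. By Equations 8 and 10, $|\nu_t^j|\le\log(2|A|JT)\le L$. On this range, $v^2\le2L\psi(v)$.

Let $\kappa_0=\|\partial\theta\|_2\le1$, let $\kappa_j=2^{-j/2}\|\nu^j\|_2$ for $j\ge1$, and let $\kappa=\sum_{j=0}^J\kappa_j$. By Equation 10,

$$\sum_a\kappa(a)^2\le(J+1)\big(|A|+8|A|J^2L\big)\le\tfrac{45}4|A|L^4.\tag{13}$$

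We have $\|\partial\theta^j\|_2\le2\cdot2^{-j/2}\kappa_j$, by Equation 12 for $j\ge1$ and by definition for $j=0$. Hence, the sequence $f^j=\nu^j-\nu^{j-1}=\theta^{j-1}-\theta^j$ satisfies

$$\|f^j\|_2\le2^{j/2}(\kappa_j+\kappa_{j-1}),\qquad\|\partial f^j\|_2\le3\cdot2^{-j/2}(\kappa_j+\kappa_{j-1}).$$

Equation 11 gives $\|f^j\|_{\rm var}\le\frac72(\kappa_j+\kappa_{j-1})$. Summing over levels, $\|\nu^j\|_{\rm var}\le7\kappa$ for every $j$, and so $\|\mu\|_{\rm var}\le\frac72\kappa$.

Since $2^J\ge4T$, we also have $\|\theta^J\|_{\rm var}\le\|\partial\theta^J\|_1\le\sqrt T\|\partial\theta^J\|_2\le\kappa_J$. Thus $\|\theta\|_{\rm var}\le8\kappa$, and Equation 7 gives $\|\xi\|_{\rm var}\le17\kappa$. We square this, apply Equation 13, and sum over the states to obtain part 3. ∎

### B.2 Proof of Proposition 3.2

Write $q_t=q^{\pi_t}$ and $\mathbb E_t=\mathbb E[\cdot\mid\mathcal G_t]$. The Bellman residual is

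$$b_t(z)=\bar u_t(z)+\sum_{x'}P(x'\mid z)V_t(x')-Q_t(z).$$

For any $\pi$, telescoping $V_t$ along a trajectory gives, as in Cai et al. (2020),

$$V^\pi(\bar u_t)-V_t(x_0)=\sum_{x,a}q^\pi(x,a)\big[b_t(x,a)+Q_t(x,a)-V_t(x)\big].$$

For $\pi=\pi_t$, the right side equals $\langle q_t,b_t\rangle$. Therefore,

$$V^{\pi_t}(\bar u_t)-V^\pi(\bar u_t)=\langle q_t,b_t\rangle-\langle q^\pi,b_t\rangle+\sum_{x,a}q^\pi(x,a)\big[V_t(x)-Q_t(x,a)\big].\tag{14}$$

By Lemma 3.1(2), the last term sums over $t<n$ to at most $H^2L/\eta$.

**The learner's residual:** Let $U_t(z)=Q_{t+1}(z)/(1-3\gamma)-Q_t(z)$. This vanishes unless $z$ is visited, and $\mathbb E_tU_t(z)=q_t(z)b_t(z)$. Since $U_t(z)\le Q_{t+1}(z)-Q_t(z)+3\gamma H$, we have $\sum_{t<n}U_t(z)\le H+3\gamma HT$. Also, $|\sum_zU_t(z)|\le H^2$. With probability at least $1-e^{-L}$, for all $n$,

$$\sum_{t<n}\langle q_t,b_t\rangle\le HD+3\gamma HDT+H^2\sqrt{2TL}.$$

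**The comparator's residual:** Fix $z$ and abbreviate

$$q=q_t(z),\quad\alpha=\frac\gamma{q+\gamma},\quad Q=\frac{Q_t(z)}H,\quad\Phi_t=\alpha Q.$$

Let $I$ indicate a visit to $z$. On a visit, let $Y=(u_t(z)+V_t(x'))/H\in[0,1]$. Its conditional mean is $\bar Y=Q+b_t(z)/H$.

By Lemma 3.1(1), each action probability changes by a factor of at most $e^{8\eta}$ per episode. Thus $q_{t+1}(z)+\gamma\ge e^{-\gamma}(q+\gamma)$. Since $(1-3\gamma)e^\gamma\le1-2\gamma$, Equation 1 gives

$$\Phi_{t+1}-\Phi_t\le-2\gamma\alpha Q+(1-2\gamma)\alpha I(Y-Q).$$

Using $(Y-Q)^2\le Y+Q$ and $q\alpha\le\gamma$, we obtain

$$\begin{aligned}\log\mathbb E_te^{\Phi_{t+1}-\Phi_t}&\le\alpha\big[-2\gamma Q+(1-2\gamma)q(\bar Y-Q)+\gamma(\bar Y+Q)\big]\\&=\alpha(q+\gamma-2\gamma q)(\bar Y-Q)\le\gamma b_t(z)/H+2\gamma^2.\end{aligned}$$

So $\exp(\Phi_n-\sum_{t<n}[\gamma b_t(z)/H+2\gamma^2])$ is a supermartingale that starts at one. By Ville's inequality and $\Phi_n\ge0$, with probability at least $1-e^{-L}$, for all $n$,

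$$-\sum_{t<n}b_t(z)\le HL/\gamma+2\gamma HT.$$

**Completing the bound:** We take a union bound over the pairs. None of the events depends on $\pi$. Equation 14 then bounds the regret by

$$\frac{H^2L}\eta+HD+3\gamma HDT+H^2\sqrt{2TL}+\frac{H^2L}\gamma+2\gamma H^2T.$$

This is at most $\big(12L+1+2+\sqrt{L/2}+\frac32L+\frac23\big)H^2\sqrt{DT}\le R$. ∎

### B.3 Proof of Lemma 3.3

**The good event:** The weights $p_t$ and the gate's choice are $\mathcal G_t$-measurable, so Proposition 3.2 applies to Equation 4. For each deterministic episode $r$, we condition on $\mathcal G_r$. If a copy starts at $r$, we apply Proposition 3.2 to it, stopped when the copy ends. We also apply Azuma–Hoeffding to its terms $\langle p_t,g_t\rangle\in[-H,H]$.

Next, we apply Azuma–Hoeffding to $-g_{t,i}$ on each deterministic interval, for each $i$. The total failure probability is at most $[T(D+2)+(m+1)T^2]e^{-L}\le\delta/2$.

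**Drift:** Let $N_t$ be the denominator in Equation 4. From $e^{[v]^+}\le e^v+1$ and $\lambda^2H^2=1/T$,

$$\frac{N_{t+1}}{N_t}\le1+\sum_ip_{t,i}(e^{\lambda g_{t,i}}-1)+\frac1T\le\exp\Big(\lambda\langle p_t,g_t\rangle+\frac2T\Big).$$

Let $\zeta^{(k)}$ be the largest queue at the end of copy $k$. As $\log N_0\le L$, summing over this copy gives

$$\sum_t\langle p_t,g_t\rangle\ge\zeta^{(k)}-(L+2)H\sqrt T.$$

**Regret and number of copies:** Fix $\pi\in\Pi^\star$, and let $\mathrm{Reg}_k$ be the regret against $\pi$ during copy $k$. The constant shift in Equation 4 cancels, and $V^\pi(\bar c_{t,i})\le0$ for $i=0,\dots,m$. Hence,

$$2^{-k}\mathrm{Reg}_k\le3R-\sum_t\mathbb E_t\langle p_t,g_t\rangle\le3R+H\sqrt{2TL}+(L+2)H\sqrt T-\zeta^{(k)}\le4R-\zeta^{(k)}.$$

A completed copy has $\zeta^{(k)}\ge12R$, so $\mathrm{Reg}_k\le-8R\cdot2^k$. If $K$ copies are completed, the total regret is at most

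$$4R\cdot2^K-8R(2^K-1)=8R-4R\cdot2^K\le4R.$$

The total regret is also at least $-HT$. Thus $2^K\le2+HT/(4R)\le T$, and there are at most $K+1\le J$ copies.

**Violation:** The queues stay in $[0,12R+H]$, and $g_{t,i}\le\zeta_{t+1,i}-\zeta_{t,i}$. So $g_{t,i}$ sums to at most $12R+H$ over any interval within one copy. Over any interval of episodes, the expected costs therefore sum to at most $J(12R+H)+H\sqrt{2TL}\le13JR$. ∎

**Remark B.1 (Finite Precision).** We may store every number as a multiple of $\varepsilon=T^{-6}$. We round $d_t$ and $\nu_t^j$ toward zero, $Q_t$ down, the queues up, and the gate's block sums to the nearest multiple. A checkpoint is stored exactly as $(\theta,2J\mu)$.

These directions preserve Equation 8, the inequality for $\psi$, the supermartingale, and $g_{t,i}\le\zeta_{t+1,i}-\zeta_{t,i}$. Lemma 3.1(1) survives because its proof gives $3.25\eta$. Every other one-step relation acquires an additive error $\mathcal O(T^2\varepsilon)$. These errors are only summed over episodes and coordinates, so only absolute constants change. All stored numbers are polynomially bounded in $T$, and each takes $\mathcal O(\log T)$ bits.

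## C Omitted Details for the Upper Bounds and Their Optimality

### C.1 Proof of Lemma 4.1

**Likelihood ratios:** At any state $x$, the log-probabilities of $\pi_r$ and $\pi_s$ differ by at most $2\max_a|\xi_r(x,a)-\xi_s(x,a)|$. A trajectory has $H$ distinct non-terminal states. By the Cauchy–Schwarz inequality, its log-likelihoods under the two policies differ by at most $\operatorname{dist}(r,s)$.

Any two episodes of a segment are at distance at most one. Hence, for $r,r',s$ in one segment,

$$\Lambda_s(r)\le e,\qquad|\Lambda_s(r)-\Lambda_s(r')|\le e\operatorname{dist}(r,r').\tag{15}$$

**Confidence:** All policies have full support, and the transition probabilities cancel in a likelihood ratio. For $0\le r\le s$, the policy $\pi_r$ is $\mathcal G_s$-measurable, so

$$\mathbb E[\Lambda_s(r)g_{s,i}\mid\mathcal G_s]=V^{\pi_r}(c_i).\tag{16}$$

Consider level $j$, and put $k=\lfloor t/2^j\rfloor$. Then $t_j=2^j(k-1)$ and $t_{j+1}=2^{j+1}(\lfloor k/2\rfloor-1)$. Thus both checkpoints and $\Delta_j(t)$ are known when the block starts. By Equation 15, each summand of the block has magnitude at most $eH\Delta_j(t)$.

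For each deterministic global episode and each level, we condition on the history before that episode. If a block of that level starts there, we apply Azuma–Hoeffding to its $2^j$ summands, replacing them by zero once the segment has ended. This is valid because segment membership is known before each episode.

Except with probability $2e^{-L}$, a completed block's average is within $eH\Delta_j(t)\sqrt{2L}\,2^{-j/2}$ of $V^{\pi_{t_j}}(c_i)-V^{\pi_{t_{j+1}}}(c_i)$. The second value is read as zero when $j=j^*$. The union bound costs at most $2mTJe^{-L}\le\delta/2$.

These differences telescope to $V^{\pi_{t-1}}(c_i)$. By Lemma 3.1(1), the trajectory laws of $\pi_{t-1}$ and $\pi_t$ are within total variation $1-e^{-\gamma}\le\gamma$. So their values differ by at most $2H\gamma$. This proves the confidence claim for $t\ge1$, and it is trivial for $t=0$.

**Width sum:** By Lemma 3.1(3), the squared distances across non-overlapping time intervals of one copy sum to at most $4H\Upsilon$. Consecutive segment starts are more than $1/2$ apart. So the copy has $N\le1+16H\Upsilon$ segments.

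Fix a level $j$. In each segment, each value of $k$ serves at most $2^j$ episodes. There are three cases:

- For $k=1$, we have $j=j^*$ and $\Delta_j=1$.
- For $k=2i\ge2$, $\Delta_j$ is the distance across $[2^j(2i-2),2^j(2i-1)]$.
- For $k=2i+1\ge3$, it is the distance across $[2^j(2i-2),2^j\cdot2i]$.

The intervals of the second kind do not overlap, and neither do those of the third. Summing over the episodes of the copy that use level $j$,

$$\sum_t2^{-j}\Delta_j(t)^2\le N+8H\Upsilon\le25H\Upsilon.$$

The Cauchy–Schwarz inequality gives $\sum_t2^{-j/2}\Delta_j(t)\le5\sqrt{H\Upsilon n}$. The first episodes of the segments contribute $HN\le H\sqrt{Nn}\le5H\sqrt{H\Upsilon n}$. There are at most $J$ levels, so

$$\sum_t\beta_t\le2H\gamma n+5H\big(1+eJ\sqrt{2L}\big)\sqrt{H\Upsilon n}=\mathcal O\big(H^{3/2}L^{7/2}\sqrt{Dn}\big).\qquad∎$$

### C.2 Proofs of Theorems 4.2 and 5.1

**Theorem 4.2:** We intersect the events of Lemmas 3.3 and 4.1. The regret bound is part of Lemma 3.3. By the choice of $c_{t,0}$, in every episode,

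$$\max_{i\ge1}[V^{\pi_t}(c_i)]^+\le\max_{i\ge1}[\widehat V_{t,i}]^++\beta_t\le V^{\pi_t}(\bar c_{t,0})+2\beta_t.$$

The first term on the right sums to at most $13JR=\mathcal O(H^2L^2\sqrt{DT})$. There are at most $J$ copies, and their lengths sum to $T$. So the widths sum to $\mathcal O(H^{3/2}L^{7/2}\sqrt{DJT})$. This proves the violation bound.

The optimizer stores $\mathcal O(DJ)$ numbers, and there are $m+1$ queues. At level $j$, the gate needs the checkpoints at the last three multiples of $2^j$. It also needs the $m$ sums of the current block and of the previous one. This gives $\mathcal O((D+m)J)$ numbers. Each is updated in constant time per episode, after $\mathcal O(DJ+mH)$ operations for the policies, likelihood ratios, and observed costs. ∎

**Theorem 5.1:** Part 1 is Lemma 3.3, which does not need the estimates to be accurate.

For part 2, $\widehat V_{t,i}$ is $\mathcal G_t$-measurable because $c_{t,i}$ is deterministic. The learner needs $u_t$ only after the episode, when $c_{t,i}$ is available. The estimate equals Equation 5 with $g_{s,i}$ replaced by the total of $c_{t,i}$ along trajectory $s$. So Equation 16 holds for each of the $mT$ fixed vectors $c_{t,i}$.

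The union bound in Appendix C.1 now costs at most $2mT^2Je^{-L}\le\delta/2$. The rest of the proof of Theorem 4.2 applies with $c_{t,i}$ in place of $c_i$. ∎

### C.3 Proof of Proposition 4.3

The last non-terminal layer has $K=|A|^H\ge|X||A|/2$ pairs, which we call arms. Only arms have costs, and these are independent signs. Let $\epsilon=\frac14\sqrt{K/T}$. Under $\mathbb P_0$, all arms have mean cost $\epsilon$. Under $\mathbb P_i$, arm $i$ has mean zero instead, so this instance is feasible.

Let $N_i$ count the visits to arm $i$. Some arm has $\mathbb E_0N_i\le T/K$. The chain rule gives $\mathrm{KL}(\mathbb P_0\|\mathbb P_i)\le\epsilon^2T/K=1/16$. By Pinsker's inequality, $\mathbb E_iN_i\le T/2+T/4$. The expected strong violation is therefore

$$\epsilon(T-\mathbb E_iN_i)\ge\sqrt{KT}/16\ge\sqrt{|X||A|T}/23.\qquad∎$$

## D Proof of Theorem 6.1

**The family:** The actions are $0$ and $1$. Layer 1 is $\{s_1,\dots,s_n,s_\star\}$, and layer 2 is $\{y_1,\dots,y_n,y_\star\}$. A member is indexed by a matrix $\vartheta\in[0,1]^{n\times n}$, and its transitions are as follows.

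- From $x_0$, both actions lead to $s_\star$ with probability $1/2$ and to each $s_i$ with probability $1/(2n)$.
- From $s_\star$, both actions lead to $y_\star$.
- From $(s_i,a)$, an index $j$ is drawn uniformly. The next state is $y_j$ with probability $(1+a\vartheta_{ij})/2$, and $y_\star$ otherwise.

We set $c(y_j,1)=1$ for $j\le n$ and $c(s_\star,1)=-1$. All other costs are zero. For a policy $\pi$, write $\mathsf u_i=\pi(1\mid s_i)$, $\mathsf v_j=\pi(1\mid y_j)$, and $\omega=\pi(1\mid s_\star)$. Then

$$4n^2V^\pi(c)=\mathsf u^\top\vartheta\,\mathsf v-h(\pi),\qquad h(\pi)=2n^2\omega-n\|\mathsf v\|_1.\tag{17}$$

With the constraints $c$ and $-c$, the strong violation is $\sum_t|V^{\pi_t}(c)|$. For every $(\mathsf u,\mathsf v)$, some $\omega\in[0,1]$ makes the policy feasible.

Let $b=\lceil64n^3R_0\rceil$. A *cycle* consists of $n^2$ blocks of $b$ episodes, with one block for each type $(i,j)$. Its length is $N=n^2b\le65n^5R_0\le T$, and cycles repeat until episode $T$.

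In a block of type $(i,j)$, the correct action is $1$ at $s_i$ and $y_j$, and $0$ at the other unstarred states of layers 1 and 2. An incorrect action has loss one. All other losses are zero. Thus some feasible policy has zero loss throughout the block.

### D.1 The Lower Bound

We draw $\vartheta$ uniformly and fix a complete cycle. We also draw a uniform offset in $\{1,\dots,b\}$ and select the episode at that offset in each of the $n^2$ blocks.

**Low regret forces informative policies:** Call an episode of type $(i,j)$ *good* if $\|\mathsf u-\mathbf e_i\|_1+\|\mathsf v-\mathbf e_j\|_1\le1/4$. Under any policy, each unstarred state of layers 1 and 2 is reached with probability at least $1/(4n)$. So an episode that is not good has expected loss at least $1/(16n)$.

By the regret assumption, a block has at most $16nR_0$ such episodes in expectation. Hence, all selected episodes are good with probability at least $1-16n^3R_0/b\ge3/4$.

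**Low violation then reveals the model:** Let $\mathsf G$ be the $n^2\times n^2$ matrix whose rows are the vectors $\mathsf u\otimes\mathsf v$ of the selected episodes. Let $\mathsf h$ be the vector of their values $h(\pi_t)$.

A good episode of type $(i,j)$ has $\|\mathsf u\otimes\mathsf v-\mathbf e_i\otimes\mathbf e_j\|_1\le1/2$. So if all selected episodes are good, $\mathsf G$ is invertible and $\|\mathsf G^{-1}\|_{\infty\to\infty}\le2$. In this case, we set $\widehat\vartheta=\mathsf G^{-1}\mathsf h$, and Equation 17 gives

$$\|\widehat\vartheta-\vartheta\|_\infty\le8n^2\sum_{t\text{ selected}}|V^{\pi_t}(c)|.\tag{18}$$

Otherwise, we set $\widehat\vartheta=0$.

**A small memory cannot reveal the model:** Let $\mathsf F$ be a table of $N$ independent flips of each of the $n^2$ coins with biases $(1+\vartheta_{ij})/2$. The cycle can be simulated from the memory at its start, the table $\mathsf F$, and randomness independent of $(\vartheta,\mathsf F)$. We fix that randomness.

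For each of the $2^M$ possible memory states, $\widehat\vartheta$ is now a function of $\mathsf F$. The probability that this function is within $\epsilon$ of $\vartheta$ is

$$\sum_{\mathsf F}\int\mathbb P_\vartheta(\mathsf F)\,\mathbf 1\{\|\widehat\vartheta(\mathsf F)-\vartheta\|_\infty\le\epsilon\}\,d\vartheta\le(2\epsilon)^{n^2}\sum_{\mathsf F}\max_\vartheta\mathbb P_\vartheta(\mathsf F)\le\big(4\epsilon\sqrt N\big)^{n^2}.$$

The last step uses the fact that the maximum Bernoulli likelihoods of the binary strings of length $N$ sum to at most $2\sqrt N$. Indeed, the Krichevsky–Trofimov distribution gives each string at least $1/(2\sqrt N)$ times its maximum likelihood (Willems et al., 1995).

Take $\epsilon=2^{-M/n^2}/(16\sqrt N)$. A union bound over the memory states gives $\mathbb P(\|\widehat\vartheta-\vartheta\|_\infty\le\epsilon)\le4^{-n^2}\le1/4$.

**Summing over cycles:** With probability at least $1/2$, all selected episodes are good and the estimation error exceeds $\epsilon$. By Equation 18, the selected episodes have expected violation at least $\epsilon/(16n^2)$. The whole cycle has $b$ times as much.

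There are at least $T/(2N)$ complete cycles. So the expected strong violation, averaged over $\vartheta$, is at least

$$\frac{T\epsilon}{32n^4}=\frac{2^{-M/n^2}\,T}{512\,n^4\sqrt N}\ge\frac{2^{-M/n^2}\,T}{4200\,n^{13/2}\sqrt{R_0}}.$$

Some member attains this average, which proves part 1.

### D.2 The Two Upper Bounds

Both learners play $(\mathsf u,\mathsf v)=(\mathbf e_i,\mathbf e_j)$ in blocks of type $(i,j)$, so they incur no loss. Their expected cost is $r_{ij}-\omega/2$, where $r_{ij}\le1/2$ is the probability of reaching $y_j$.

For part 2, the learner keeps the empirical frequency $\widehat r_{ij}$ for each type and plays $\omega=\min\{1,2\widehat r_{ij}\}$. After $k\ge1$ episodes of a type, the expected violation of the next one is at most $k^{-1/2}$. The total is at most $n^2+2n\sqrt T=\mathcal O(n\sqrt T)$.

For part 3, the learner keeps the integer sum $S_t$ of the realized costs under $c$ and plays $\omega=\mathbf 1\{S_{t-1}>0\}$. Then $S_{t-1}V^{\pi_t}(c)\le0$, so $\mathbb ES_T^2\le T$. The martingale $S_T-\sum_tV^{\pi_t}(c)$ also has second moment at most $T$. Hence, $\mathbb E|\sum_tV^{\pi_t}(c)|\le2\sqrt T$. ∎
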